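# Solving second order cone programming via backward stable linear solves: an oracle lower bound on the number of negative eigenvalues

Claude

*Autonomous unpublished manuscript*

**Abstract**

The reduced augmented equation of Cai and Toh improves the accuracy of interior-point methods for second order cone programming, at the price of an indefinite coefficient matrix. We show that, in an oracle model, little of this indefiniteness can be removed. The model allows exact products with the constraint matrix, and solves with symmetric matrices of bounded degree in its entries, subject to a worst-case normwise backward error $u$. Matrix norms and numbers of negative eigenvalues are maximized over constraint matrices of norm at most one.

Consider well-scaled, strictly complementary, nondegenerate problems with two cones and $m$ equations. Up to a logarithmic factor, every randomized algorithm that guarantees accuracy $\varepsilon$ must make $\min\{m,\sqrt u/\varepsilon\}$ calls, or use matrices with a total of $m$ negative eigenvalues. A regularized reduced augmented equation reaches any $\varepsilon\ge u$ on these problems in $O(\log^2(1/\varepsilon))$ calls. The lower bounds are tight up to logarithmic factors.

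**Keywords:** second order cone programming, reduced augmented equation, inertia, backward stability, oracle complexity

## 1 Introduction

An interior-point method (IPM) for second order cone programming (SOCP) usually obtains its search direction from the positive definite Schur complement equation (SCE). Cai and Toh [4] observed that this can limit the attainable accuracy, even when the SCE is solved by preconditioned Krylov iterations. They proposed a reduced augmented equation (RAE), in which a modified Schur complement matrix is bordered by one column for each small eigenvalue of the scaling matrix. Each such column brings a negative eigenvalue and adds to the cost of the factorization. Our objective is to decide whether a much thinner border, or some other nearly definite system, could give the same accuracy.

We write $x_i=[x_i^0;\bar x_i]\in\mathbb R^{n_i}$ and $\gamma(x_i)^2=(x_i^0)^2-\|\bar x_i\|^2$. For $x=[x_1;\dots;x_N]\in\mathbb R^n$, the relation $x\succeq0$ means that $x_i^0\ge\|\bar x_i\|$ for all $i$. For matrices, $\succeq$ is the semidefinite order. We let $e_i$ be the first unit vector of $\mathbb R^{n_i}$ and $e=[e_1;\dots;e_N]$. Norms without a subscript are 2-norms. The letter $C$ denotes an absolute constant and $C_d$ a constant depending only on $d$. Throughout, $0<u\le1/16$ and $0<\varepsilon\le1/2$.

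The primal and dual problems are

$$
\text{(P)}\ \ \min\{c^Tx: Ax=b,\ x\succeq0\},\qquad
\text{(D)}\ \ \max\{b^Ty: A^Ty+z=c,\ z\succeq0\}, \tag{1}
$$

where $A\in\mathbb R^{m\times n}$ has full row rank. We call (1) *normalized* if $b=Ae$, $c=e$, and the singular values of $A$ lie in $[1/4,1]$. Then $A$ is well conditioned and $(e,0,e)$ lies on the central path. An *$\varepsilon$-solution* is a triple with $x,z\succeq0$ and

$$
\max\{\|Ax-b\|,\ \|A^Ty+z-c\|,\ |c^Tx-b^Ty|\}\le\varepsilon .
$$

For $m=4p+1$, let $\mathcal P_m$ be the set of normalized problems with $m$ equations and two cones of dimension $m$ whose optimal solution is strictly complementary and primal and dual nondegenerate [1]. Under these three conditions the RAE has bounded condition number along the central path [4, Theorem 5.2].

That forming normal equations can erase data of size $\sqrt u$ goes back to Läuchli [15]. Rounding errors in particular IPMs were analyzed by Wright [22] for linear programming, by Gu [12] for semidefinite programming, and by Cucker, Peña and Roshchina [6] for second order conic systems. Goldfarb and Scheinberg [11] and Sturm [21] developed more stable implementations of the SCE. These works do not rule out a different definite formulation or a better refinement scheme.

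Algorithm-independent bounds are known when only matrix-vector products are available; see Nemirovsky [16] for deterministic algorithms and [3, 5, 7, 20] for randomized ones. A positive semidefinite system can be solved to backward error $u$ with $O(u^{-1/2})$ products [9], and this is optimal [8]. Combining these results bounds the number of definite solves from below, but by at most a multiple of $m\sqrt u$, because $m$ products reveal $A$. This gives nothing for $m\le u^{-1/2}$, and it does not address the size of the border.

We prove a lower bound that applies to all formulations in the model of section 2 and depends on their inertia. Let $T$ count the products and solves used on $\mathcal P_m$, and let $J$ be the total number of negative eigenvalues, as defined there. Then, with $L=\log(m/u)$,

$$
T+1\ge\frac{\sqrt u}{C_d\,\varepsilon L}\qquad\text{or}\qquad T+J+1\ge\frac{m}{C_d L}.
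$$

For the SCE and RAE themselves the factor $L$ can be dropped. We also show that a regularized SCE is optimal among nearly definite formulations, and that a regularized RAE is optimal among all formulations, in both cases up to logarithmic factors.

These results concern what can be guaranteed from backward error bounds. The errors are chosen adversarially within those bounds, the hard problems depend on $u$ and $\varepsilon$, and the constants are not optimized.

Section 2 describes the model and section 3 constructs the hard problems. We treat the SCE and RAE in section 4 and general formulations in section 5. The matching upper bounds are in section 6, and section 7 concludes.

## 2 The reduced augmented equation and the model of computation

We first recall the linear systems of [4]. The augmented equation is

$$
\begin{bmatrix}-F^2&A^T\\A&0\end{bmatrix}\begin{bmatrix}\Delta x\\ \Delta y\end{bmatrix}=\begin{bmatrix}r_x\\r_p\end{bmatrix},
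$$

where $F=\mathrm{diag}(F_1,\dots,F_N)$ is the Nesterov–Todd scaling matrix. Inverting the formula in [4, section 3.1] gives

$$
F_i^{-2}=\alpha_i\,(I+2\chi_i\chi_i^T-2e_ie_i^T),\qquad \alpha_i>0,\quad\gamma(\chi_i)=1. \tag{2}
$$

Let $F^2=QDQ^T$ be an eigenvalue decomposition computed cone by cone. Split it as $D=\mathrm{diag}(D_1,\bar D_1)$ and $Q=[Q^{(1)},\bar Q^{(1)}]$, with $D_1$ of order $j$. Put

$$
S_1=I+D_1,\quad G=Q\,\mathrm{diag}(S_1^{-1},\bar D_1^{-1})Q^T,\quad \widetilde A_1=AQ^{(1)},\quad \widetilde M=AGA^T .
$$

The RAE with border $j$ is

$$
\underbrace{\begin{bmatrix}\widetilde M&\widetilde A_1S_1^{-1/2}\\ S_1^{-1/2}\widetilde A_1^T&-D_1\end{bmatrix}}_{\mathcal B}
\begin{bmatrix}\Delta y\\ S_1^{-1/2}\Delta\widetilde x_1\end{bmatrix}
=\begin{bmatrix}r_p+AGr_x\\ S_1^{-1/2}(Q^{(1)})^Tr_x\end{bmatrix}, \tag{3}
$$

followed by

$$
\Delta x=Q^{(1)}\Delta\widetilde x_1+\bar Q^{(1)}\bar D_1^{-1}(\bar Q^{(1)})^T(A^T\Delta y-r_x). \tag{4}
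$$

For $j=0$ it is the SCE, with matrix $M=AF^{-2}A^T$.

The next definition retains only the way such a matrix depends on $A$. Fix an integer $d\ge2$.

**Definition 2.1** A *formulation* is a nonzero map $\Phi$ from $\mathbb R^{m\times n}$ to the symmetric matrices of some order $s\le d(m+n)$, with two properties. The entries of $\Phi(X)$ are polynomials of degree at most $d$ in those of $X$. For any $v$, the vector $\Phi(X)v$ can be computed with at most $d$ products with $X$ or $X^T$.

The *scale* of $\Phi$ is $\beta(\Phi)=\max_{\|X\|\le1}\|\Phi(X)\|$. Its *index* is the largest number of negative eigenvalues of $\Phi(X)$ over $\|X\|\le1$.

An algorithm knows $u,\varepsilon,b,c$ and the dimensions. It may use random numbers and unlimited exact computation. It learns about $A$ through two kinds of *calls*, chosen adaptively.

(i) A *product* returns $Av$ or $A^Tv$ exactly.

(ii) A *solve* takes a formulation $\Phi$ and a vector $r$, and returns some $w$ with

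$$
\|r-\Phi(A)w\|\le u\,\beta(\Phi)\,\|w\|. \tag{5}
$$

Condition (5) says that $w$ solves a system whose matrix is within $u\beta(\Phi)$ of $\Phi(A)$. It accounts for the errors in both forming and factoring the matrix.

**Definition 2.2** An algorithm has *cost* $(T,J)$ if every run makes at most $T$ calls and the indices of the distinct formulations used sum to at most $J$. It *attains accuracy $\varepsilon$* on a set of problems if, for each problem in the set and each permitted way of answering the calls, it returns an $\varepsilon$-solution with probability at least $1/2$.

**Remark 2.1** (a) The matrix $\mathcal B$ is a formulation with $d=2$. Its index is at most $j$, since its $(1,1)$ block is positive semidefinite for every $A$.

(b) For any $H\succeq0$ and $\rho>0$, the matrices $AHA^T+\rho I$ and $H+A^TA/\rho$ have index zero. So does $\mathcal B^2$, with $d=4$.

(c) The algorithm need not be an IPM. Regularization, iterative refinement and preconditioned Krylov methods are all allowed. A matrix is charged to $J$ only once, however many right-hand sides it is used for.

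## 3 A family of hard problems

We will hide a random linear system, scaled by a small factor $\delta$, inside a normalized SOCP.

### 3.1 Analysis of a random linear system

A *round* is a list of products requested simultaneously. We need a bound that counts rounds and products separately, so we include a proof. It follows the hidden random matrix method; see [3] and, for Haar matrices, [5, 7]. Matrices of the form $I-\theta U$ also underlie the hardness proof in [13].

**Lemma 3.1** *Let $\omega$ be uniform on the unit sphere of a complex subspace of dimension $\nu\ge3$ with orthogonal projector $\Pi$. If $\|\eta\|\le1$, then*

$$
\mathbb E\,\frac{\omega\omega^*}{|1-\eta^*\omega|^2}\preceq\frac{\Pi}{\nu-2}.
$$

**Proof.** Choose an orthonormal basis of the subspace such that $\Pi\eta$ is a multiple of its first vector. Averaging over the phase of $\omega$ replaces $|1-\eta^*\omega|^{-2}$ by $(1-|\eta^*\omega|^2)^{-1}\le(1-|\omega_1|^2)^{-1}$. By symmetry, $\mathbb E[\omega\omega^*/(1-|\omega_1|^2)]$ is diagonal. Since $|\omega_1|^2$ has the $\mathrm{Beta}(1,\nu-1)$ distribution, the first diagonal entry is $1/(\nu-2)$. The others are equal and sum to $1$. □

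**Lemma 3.2** *Let $k\ge2$, $\theta=\sqrt{1-1/k}$, let $h\in\mathbb C^p$ be a unit vector, and let $U$ be a Haar distributed unitary matrix of order $p$. Suppose a randomized procedure uses at most $q$ products with $U$ or $U^*$, in at most $t$ rounds, and returns $\xi$. Then*

$$
\Pr\Big\{\|h-(I-\theta U)\xi\|<\frac1{2\sqrt k}\Big\}\le\frac{256k}p+\frac{12(t+1)}k+\frac{6(q+1)}p .
$$

**Proof.** We may assume that the right side is less than $1$, so $p>512$ and $q+1<p/6$. Fix the random numbers of the procedure and append a round that requests $U\xi$. Split each round into a $U$-round and a $U^*$-round.

We expose the answers one at a time. After Gram–Schmidt orthogonalization and removal of redundant requests, each step reveals unit vectors $v,\omega$ with $Uv=\omega$, orthogonal to the earlier $v$'s and $\omega$'s respectively. In a $U$-round all the $v$'s are determined when the round starts. Let $U_i=\sum\omega v^*$, summed over the first $i$ steps, and put

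$$
\Pi_i=I-U_i^*U_i,\quad \Pi_i'=I-U_iU_i^*,\quad R_i=(I-\theta U_i)^{-1},\quad g_i=R_ih .
$$

By Haar invariance and induction, given these steps, $U-U_i$ is a uniformly distributed isometry from the range of $\Pi_i$ onto that of $\Pi_i'$.

The function $\zeta\mapsto(I-\theta U_i-\theta\zeta(U-U_i))^{-1}$ is analytic on the closed unit disc, and its conditional expectation is constant on the unit circle. By the mean value property, $R_i$ is the conditional expectation of $R=(I-\theta U)^{-1}$. Thus $R_i$ and $g_i$ are martingales.

*Deterministic estimates.* If $\Pi_i'\omega=\omega$, then $R_i\omega=\omega+\theta U_iR_i\omega$ is an orthogonal sum. Hence $\|R_i\omega\|^2/k+\theta^2\|\Pi_iR_i\omega\|^2=\|\omega\|^2$. This identity and its counterpart for $U_i^*$ give

$$
\theta\|\Pi_iR_i\Pi_i'\|\le1,\qquad\|R_i\Pi_i'\|^2\le k,\qquad\|\Pi_iR_i\|^2\le k. \tag{6}
$$

Taking norms in $g_i-h=\theta U_ig_i$ gives

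$$
\theta^2\|\Pi_ig_i\|^2=2\,\mathrm{Re}\,h^*g_i-1-\|g_i\|^2/k. \tag{7}
$$

Also $R_i\Pi_i'R_i^*\preceq R_i(I-\theta^2U_iU_i^*)R_i^*=R_i+R_i^*-I$, so

$$
\|R_i\Pi_i'\|_F^2\le2\,\mathrm{Re}\,\mathrm{tr}R_i-p. \tag{8}
$$

*A stopping rule.* For $l\ge1$ we have $\mathbb E|\mathrm{tr}\,U^l|^2=\min\{l,p\}$ [10, Theorem 2.1]. So for every unit vector $a$,

$$
\mathbb E|a^*U^la|^2=\frac{p+\mathbb E|\mathrm{tr}\,U^l|^2}{p(p+1)}\le\frac2p .
$$

The terms of $a^*Ra-1=\sum_{l\ge1}\theta^la^*U^la$ are uncorrelated with mean zero, by phase invariance. Thus $\mathbb E|a^*Ra-1|^2\le2k/p$, and by convexity $\mathbb E|\mathrm{tr}R/p-1|^2\le2k/p$. By Doob's maximal inequality, with probability at least $1-256k/p$,

$$
|h^*g_i-1|\le1/8,\qquad|\mathrm{tr}R_i/p-1|\le1/8 \tag{9}
$$

hold for all $i$. We halt the procedure as soon as (9) fails. By (7) and (8), every step then starts from a state with

$$
\theta^2\|\Pi_ig_i\|^2\le5/4,\qquad\|R_i\Pi_i'\|_F^2\le5p/4. \tag{10}
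$$

*Growth of $g_i$.* The Sherman–Morrison formula gives

$$
\Delta g:=g_{i+1}-g_i=\frac{\theta\,(v^*g_i)\,R_i\omega}{1-\theta v^*R_i\omega}.
$$

By (6), Lemma 3.1 applies to whichever of $v,\omega$ is random, with $\nu-2\ge p/2$. In a $U^*$-round $v$ is random, and (6), (10) give $\mathbb E\|\Delta g\|^2\le5k/(2p)$, conditionally on the past.

In a $U$-round $\omega$ is random. With $a=\theta^2|v^*g_i|^2$, we get $\mathbb E[\Delta g\,\Delta g^*]\preceq(2a/p)R_i\Pi_i'R_i^*$. Therefore, for every unit vector $v'$ in the range of $\Pi_i$,

$$
\mathbb E\|\Delta g\|^2\le5a/2,\qquad\theta^2\,\mathbb E|v'^*\Delta g|^2\le2a/p. \tag{11}
$$

Now condition on the start of a $U$-round, with state $g_i$ and requests $v_1,\dots,v_l$. Let $a_r$ be the value of $a$ at its $r$th step, or zero if the procedure has halted. Martingale increments are orthogonal, so (11) gives

$$
\mathbb Ea_r\le\theta^2|v_r^*g_i|^2+\frac2p\sum_{r'<r}\mathbb Ea_{r'} .
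$$

Sum over $r$ and use (10) and $2l/p\le1/3$. We obtain $\sum_r\mathbb Ea_r\le2$. By (11), the whole round adds at most $5$ to $\mathbb E\|g_i\|^2$.

The final state thus satisfies $\mathbb E\|g_i\|^2\le6(t+1)+3kq/p$. By Markov's inequality, except with the probability stated in the lemma, (9) never fails and the final state has $\|g_i\|^2\le k/2$. In that case (7) gives $\|\Pi_ig_i\|\ge1/2$. Since $U\xi$ was requested, we have $\Pi_i\xi=0$ and $U\xi=U_i\xi$. Hence

$$
\Pi_iR_i\big(h-(I-\theta U)\xi\big)=\Pi_ig_i ,
$$

and the last inequality in (6) completes the proof. □

### 3.2 Construction of the SOCP problems

Let $m=4p+1$, $0<\delta\le1/4$ and

$$
k=\min\{\delta/(128\varepsilon),\ p/4096\}.
$$

We assume $k\ge2$. Otherwise conclusion (13) below holds trivially for large $C$, and so do the lower bounds derived from it.

Identify $\mathbb C^p$ with $\mathbb R^{2p}$. Then $E=(I-\theta U)/2$ is a nonsingular real matrix of order $2p$ with $\|E\|\le1$. Define

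$$
W=\frac1{\sqrt2}\begin{bmatrix}I&I\\I&-I\end{bmatrix},\qquad
B=W\begin{bmatrix}\delta E&0\\0&I\end{bmatrix}W,\qquad
f=\frac{\delta}{8\sqrt k}\,W\begin{bmatrix}h\\0\end{bmatrix},
$$

$$
A=[A_1\ \ A_2]=\frac12\left[\begin{array}{cc|cc}1&0&0&0\\-f&B&f&I\end{array}\right],\qquad b=Ae=[1/2;\,0],\qquad c=e. \tag{12}
$$

Let $A_0$ be the matrix obtained by replacing $E$ with $0$. It does not depend on $U$.

**Lemma 3.3** *(a) We have $\|A_0\|\le3/4$ and $\|A-A_0\|\le\delta$. Problem (12) is normalized, and it belongs to $\mathcal P_m$ with probability at least $15/16$.*

*(b) Consider a procedure that knows $A_0$ and uses at most $q$ products with $A$ or $A^T$ in at most $t$ rounds. Suppose that, with probability at least $3/8$, (12) belongs to $\mathcal P_m$ and the procedure returns an $\varepsilon$-solution. Then*

$$
t+1\ge\frac{\delta}{C\varepsilon}\qquad\text{or}\qquad q+1\ge\frac mC. \tag{13}
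$$

**Proof.** (a) With $f$ replaced by $0$, the singular values of $A$ and $A_0$ lie in $[1/2,1/\sqrt2]$. Restoring $f$ moves them by at most $\|f\|\le1/32$. Also $\|A-A_0\|\le\delta/2$.

We have $\|B^{-1}f\|=\|Rh\|/(4\sqrt k)$ and $\mathbb E\|Rh\|^2=\sum_{l\ge0}\theta^{2l}=k$. So $\|B^{-1}f\|<1$ with probability at least $15/16$. On this event, which we call $\mathcal E$, a strictly complementary solution with value $1$ is

$$
x_1^*=[1;B^{-1}f],\quad x_2^*=0,\quad y^*=[2;0],\quad z_1^*=0,\quad z_2^*=e_2 .
$$

At this solution, primal and dual nondegeneracy mean that $A_1$ has full row rank and full column rank, respectively. Both hold because $B$ is nonsingular.

(b) Suppose $\mathcal E$ occurs and $(x,y,z)$ is an $\varepsilon$-solution. This has probability at least $5/16$. Since $\|x^*\|\le\sqrt2$, we have $b^Ty=(x^*)^TA^Ty\le1+\sqrt2\varepsilon$. Hence $x_1^0+x_2^0\le1+(1+\sqrt2)\varepsilon$.

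The first equation gives $|x_1^0-1|\le2\varepsilon$, so $\|\bar x_2\|\le x_2^0\le4.5\varepsilon$. The other equations then give $\|B\bar x_1-f\|\le7\varepsilon$. Let $\xi$ be $4\sqrt k$ times the first half of $W\bar x_1$. Then

$$
\|h-(I-\theta U)\xi\|\le56\sqrt k\,\varepsilon/\delta<1/(2\sqrt k).
$$

A product with $A$ or $A^T$ needs one product with $U$ or $U^*$. We may take $t\le q$. Since $256k/p\le1/16$, Lemma 3.2 gives $12(t+1)/k+6(q+1)/p\ge1/4$. Thus $t+1\ge k/96$ or $q+1\ge p/48$, and (13) follows from the definition of $k$. □

## 4 Lower bound for the Schur complement and reduced augmented equations

For the matrices in (3) we can give the algorithm much more than solves. In this section solves are replaced by *matrix calls*. The algorithm names an interior pair $(x,z)$ and any partition, with border $j\ge0$. It receives an entire symmetric matrix, which satisfies

$$
\|\widehat{\mathcal B}-\mathcal B\|\le u\|\mathcal B\|\quad\text{if }j>0,\qquad
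\|\widehat M-M\|\le u\min_aM_{aa}\quad\text{if }j=0. \tag{14}
$$

It may then process that matrix exactly and free of charge. Here $T$ counts products and matrix calls, and $J$ bounds the sum of the borders over all matrix calls.

**Theorem 4.1** *If an algorithm using products and matrix calls has cost $(T,J)$ and attains accuracy $\varepsilon$ on $\mathcal P_m$, then*

$$
T+1\ge\frac{\sqrt u}{C\varepsilon}\qquad\text{or}\qquad T+J+1\ge\frac mC .
$$

**Proof.** Take $\delta=\sqrt u/2$ in (12). We may assume $J+2<2p$, since otherwise the second alternative holds. Write $A_1=[a_1\ \ \bar A]$, where the column $a_1=[1;-f]/2$ is known. By (2),

$$
M=\alpha_1\big(\bar A\bar A^T+2(A_1\chi_1)(A_1\chi_1)^T-a_1a_1^T\big)+A_2F_2^{-2}A_2^T ,
$$

$$
\widetilde M=M-\widetilde A_1(D_1^{-1}-S_1^{-1})\widetilde A_1^T .
$$

One round of $j+1$ products yields $A_1\chi_1$ and $\widetilde A_1$. The only unknown term left is

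$$
\bar A\bar A^T=\tfrac14\,\mathrm{diag}\big(0,\ W\,\mathrm{diag}(\delta^2EE^T,I)\,W\big).
$$

We answer the call with $EE^T$ replaced by $I$. The resulting error has norm at most $\alpha_1u/16$.

To verify (14) for $j=0$, note that the first diagonal entry of $M$ is at least $\alpha_1(2(\chi_1^0)^2-1)/4\ge\alpha_1/4$. The other diagonal entries are at least $\alpha_1(1/2-\|f\|^2)/4\ge\alpha_1/16$.

For $j>0$, consider the columns of $\bar Q^{(1)}$ that are eigenvectors of $F_1^{-2}$ with eigenvalue $\alpha_1$. They span a subspace of codimension at most $j+2$ in $\mathbb R^{n_1}$. It meets nontrivially the $2p$-dimensional subspace $\{[0;W[0;v]]\}$, on which $A_1$ multiplies norms by $1/2$. Hence $\|\mathcal B\|\ge\|\widetilde M\|\ge\alpha_1/4$, and (14) holds again.

With these answers, the algorithm becomes a procedure with $t\le T$ and $q\le T+J$. The probability required in Lemma 3.3(b) is at least $15/32$, and (13) gives the result. □

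**Remark 4.1** (a) The tolerance for $\widehat M$ in (14) is tighter than the componentwise backward error bound for Cholesky factorization, which is a multiple of $u\sqrt{M_{aa}M_{bb}}$ [14, Chapter 10]. Diagonal scaling of $M$ therefore does not avoid the theorem. Moreover, the proof leaves the low rank terms exact, so it also applies when they are stored separately as in [11].

(b) On the event $\mathcal E$, the matrix $\widetilde A_1$ chosen in [4] is square and nonsingular near the end of the central path. This is the case in which [4, section 7.4] returns to the SCE. Theorem 4.1 shows that full row rank alone is not a safe test for doing so. There is no conflict with the bounded condition numbers in [4], whose constants depend on the problem. Here $A_1$ has singular values of order at most $\sqrt u$.

## 5 Lower bound for general formulations

The proof of Theorem 4.1 used the fact that $E$ enters $\bar A\bar A^T$ only at order $\delta^2$. A general formulation has terms of order $\delta$, which are much larger than $u$ and cannot be discarded. We show that a small index forces these terms to be dominated by a known matrix, except in a few directions. For a nonnegative scalar function this is the idea behind Glaeser's inequality.

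In the next two lemmas, $\Phi$ has scale $1$ and index $j$, while $\|A_0\|\le3/4$ and $\|A-A_0\|\le\delta\le1/4$. For a symmetric matrix $Y$ we write $|Y|=(Y^2)^{1/2}$.

**Lemma 5.1** *(a) $\|\Phi(A)-\Phi(A_0)\|\le4d^2\delta$.*

*(b) Let $\delta=\sqrt u/(64d^2)$ and $\tau\in[u/4,u/2]$, and put*

$$
P=|\Phi(A_0)|+\tau I,\qquad S=P^{-1/2}(\Phi(A)+\tau I)P^{-1/2}.
$$

*Then at most $3j$ eigenvalues of $S$ lie outside $[3/4,5/4]$.*

**Proof.** Let $\varphi(\sigma)=\Phi(A_0+\sigma(A-A_0)/\delta)$. For $|\sigma|\le1/4$, this polynomial has norm at most $1$ and at most $j$ negative eigenvalues. A. A. Markov's inequality states that a real polynomial of degree $d$ bounded by $1$ on $[-1,1]$ has derivative bounded by $d^2$ there. Applied to the quadratic forms of $\varphi$, it gives $\|\varphi'\|\le4d^2$ and $\|\varphi''\|\le16d^4$ on $[-1/4,1/4]$. This proves (a), and also

$$
\|\varphi(\sigma)-\varphi(0)-\sigma\varphi'(0)\|\le8d^4\sigma^2. \tag{15}
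$$

For (b), the right side of (15) equals $u/8\le\tau$ at $\sigma=\pm8\delta$. Hence

$$
P\pm8\delta\varphi'(0)\succeq\varphi(\pm8\delta).
$$

Let $Y=\delta P^{-1/2}\varphi'(0)P^{-1/2}$. It follows that each of $I+8Y$ and $I-8Y$ has at most $j$ negative eigenvalues. Thus $Y$ is the sum of a matrix of rank at most $2j$ and a matrix of norm at most $1/8$. Now

$$
S-I=P^{-1/2}\big(\varphi(0)-|\varphi(0)|\big)P^{-1/2}+Y+P^{-1/2}\big(\varphi(\delta)-\varphi(0)-\delta\varphi'(0)\big)P^{-1/2}.
$$

The first term has rank at most $j$. By (15), the last has norm at most $1/128$. So $S-I$ is within $1/4$ of a matrix of rank at most $3j$, and its $(3j+1)$st singular value is at most $1/4$. □

Isolated eigenvalues are known to delay a Krylov method only briefly [2]. We treat them with a random block, so that they cost products but no extra rounds. The use of a shift to meet a backward error bound also appears in [9].

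**Lemma 5.2** *Let $\delta=\sqrt u/(64d^2)$ and $0<\eta<1/2$. There is a randomized procedure that knows $A_0$ and $\Phi$, uses only products, and has the following properties, with $\ell=O(\log(s/(u\eta)))$.*

*(i) Its preparation takes $O(d\ell)$ rounds and $O(d\ell j)$ products.*

*(ii) Each right-hand side $r$ takes $O(d\ell)$ further products.*

*(iii) With probability at least $1-2\eta$ over the preparation, it returns a vector satisfying (5) for every $r$.*

**Proof.** Draw $\tau$ uniformly from $[u/4,u/2]$. Then $\Phi(A)+\tau I$ is nonsingular almost surely. The matrix $P$ is known, so applying $S$ to a vector takes at most $d$ products.

Let $l=\min\{3j,s\}$ and draw an $s\times l$ standard Gaussian matrix $\Omega$. The preparation computes $S^i\Omega$ for $i\le\ell+1$. Given $r$, the procedure computes $S^iP^{-1/2}r$ for $i\le\ell+1$. It then knows the action of $\Phi(A)$ on

$$
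\mathcal K=P^{-1/2}\,\mathrm{span}\{S^i\Omega,\ S^iP^{-1/2}r:\ 0\le i\le\ell\}.
$$

It returns a vector of $\mathcal K$ satisfying (5) if there is one. It remains to show that there is.

Let the columns of $V$ be orthonormal eigenvectors of $S$ for the $l$ eigenvalues farthest from $1$. The square matrix $\Gamma=V^T\Omega$ is standard Gaussian. The norm of each column of $\Gamma^{-1}$ is distributed as the reciprocal of the absolute value of a standard normal variable. Hence $\|\Gamma^{-1}\|\le l^{3/2}/\eta$ with probability at least $1-\eta$. Also $\|\Omega\|\le s/\eta$ with probability at least $1-\eta$. Assume both bounds hold.

Let $w^*=(\Phi(A)+\tau I)^{-1}r$ and $v^*=P^{1/2}w^*$. Consider the Richardson iteration

$$
v_0=\Omega\Gamma^{-1}V^Tv^*,\qquad v_{i+1}=v_i+P^{-1/2}r-Sv_i ,
$$

where $v_0=0$ if $j=0$. Then $V^T(v_0-v^*)=0$ and $\|v_0-v^*\|\le2s^3\eta^{-2}\|v^*\|$. By Lemma 5.1(b), each step reduces the error by a factor of at least $4$. The condition number of $P$ is at most $8/u$. So for a suitable $\ell$, the vector $w=P^{-1/2}v_\ell\in\mathcal K$ satisfies

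$$
\|w-w^*\|\le\sqrt{8/u}\;4^{-\ell}\,2s^3\eta^{-2}\|w^*\|\le(u/8)\|w^*\| .
$$

Finally,

$$
\|r-\Phi(A)w\|\le\tau\|w^*\|+\|w-w^*\|\le(5u/8)\|w^*\|\le u\|w\|. \qquad\square
$$

We can now prove the main result.

**Theorem 5.1** *Suppose an algorithm using products and solves has cost $(T,J)$ and attains accuracy $\varepsilon$ on $\mathcal P_m$. Let $L=\log(m/u)$. Then*

$$
T+1\ge\frac{\sqrt u}{C_d\,\varepsilon L}\qquad\text{or}\qquad T+J+1\ge\frac m{C_dL}. \tag{16}
$$

*Moreover, for every value of $J$,*

$$
T+1\ge\min\{m,\ u/\varepsilon\}/C_d. \tag{17}
$$

**Proof.** Dividing $\Phi$ and $r$ by $\beta(\Phi)$, we may assume that all formulations have scale $1$.

For (16) we may also assume $J\le m$. Use (12) with $\delta=\sqrt u/(64d^2)$. Whenever the algorithm names a new formulation, run the preparation of Lemma 5.2 with fresh random numbers and $\eta=1/(32m)$. Answer each solve as in that lemma. If no vector is found, answer with $w^*$, which satisfies (5). This is a permitted way of answering the calls.

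The procedure does not fail for index zero, and at most $m$ of the formulations have positive index. Hence $w^*$ is needed with probability at most $1/16$. In every other run, $A$ is used only through products. Since $s\le3dm$, such a run has

$$
t\le C_dLT,\qquad q\le C_dL(T+J).
$$

By aborting the exceptional runs, we obtain a procedure for which the probability in Lemma 3.3(b) is at least $15/32-1/16>3/8$. Then (13) gives (16).

For (17), use (12) with $\delta=u/(8d^2)$. Answer each solve with $w=(\Phi(A_0)+\tau I)^{-1}r$, where $\tau\in(0,u/2]$ makes the matrix nonsingular. By Lemma 5.1(a), this vector satisfies (5), and it requires no products. Lemma 3.3(b) applies with $t=q=T$. □

## 6 Attaining the lower bounds

The upper bounds come from standard components: the proximal method of multipliers [18], barrier path-following [17, Chapter 4], and primal-dual regularization of the linear systems [19]. The resulting method serves to establish tightness and is not the primal-dual IPM of [4].

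Let $0<\rho\le1$, and let $H\succeq\rho I$ be block diagonal. We will need to solve

$$
\mathcal H\,\Delta x=-g,\qquad\mathcal H=H+A^TA/\rho. \tag{18}
$$

This is equivalent to

$$
-H\Delta x+A^T\Delta y=g,\qquad A\Delta x+\rho\Delta y=0. \tag{19}
$$

System (19) reduces to (3)–(4) with $F^2$ replaced by $H$, $\widetilde M$ replaced by $\widetilde M+\rho I$, $r_x=g$ and $r_p=0$. We consider two choices.

- The *regularized SCE* has $j=0$ and $\rho=\max\{\varepsilon,3\sqrt u\}$.
- The *regularized RAE* puts the eigenvalues of $H$ below $1$ into $D_1$, and has $\rho=\max\{\varepsilon,12u\}$.

**Lemma 6.1** *With either choice, $O(\log(2/\rho))$ calls produce $\Delta x$ such that $\|\mathcal H\Delta x+g\|_{\mathcal H^{-1}}\le\|g\|_{\mathcal H^{-1}}/100$.*

**Proof.** Let $\mathcal B_\rho$ be the regularized matrix. Since $w^T\mathrm{diag}(I,-I)\mathcal B_\rho w\ge\rho\|w\|^2$, we have $\|\mathcal B_\rho^{-1}\|\le1/\rho$. The scale $\beta$ is at most $2/\rho$ for the SCE and at most $3$ for the RAE. In both cases $u\beta/\rho\le1/4$.

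Hence (5) implies $\|r-\mathcal B_\rho w\|\le\|\mathcal B_\rho w\|/4$, and so $\|r-\mathcal B_\rho w\|\le\|r\|/3$. Each step of iterative refinement thus uses one solve and two products, and divides the residual by at least $3$.

The right side of (3) has norm at most $2\|H^{-1}g\|$. Since $\rho I\preceq H\preceq\mathcal H\preceq2\rho^{-2}H$, this is at most $3\rho^{-3/2}\|g\|_{\mathcal H^{-1}}$.

A residual $[r_1;r_2]$ in (3) produces residuals $Q^{(1)}S_1^{1/2}r_2$ and $r_1-\widetilde A_1S_1^{-1/2}r_2$ in (19). It therefore produces a residual of norm at most $4\|[r_1;r_2]\|/\rho$ in (18). After $i$ steps,

$$
\|\mathcal H\Delta x+g\|_{\mathcal H^{-1}}\le12\rho^{-3}3^{-i}\|g\|_{\mathcal H^{-1}}. \qquad\square
$$

**Theorem 6.1** *There are deterministic algorithms that attain accuracy $\varepsilon$ on all normalized problems with $N$ cones, using*

$$
O\big(N^{7/2}(1+\sqrt u/\varepsilon)\log^2(N/\varepsilon)\big)
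$$

*calls with the regularized SCE, for which $J=0$, and*

$$
O\big(N^{7/2}(1+u/\varepsilon)\log^2(N/\varepsilon)\big)
$$

*calls with the regularized RAE.*

**Proof.** Let $(x^*,y^*,z^*)$ be optimal, with value $v^*$. From $(x^*-e)^T(z^*-e)=0$ we get $e^Tx^*+e^Tz^*=N$. Consequently $x^*\preceq2Ne$, $\|x^*\|\le\sqrt2N$ and $\|y^*\|\le4\|e-z^*\|\le10N$. Put

$$
\mathcal X=\{x:0\preceq x\preceq4Ne\},\qquad\mathcal L(x,y)=c^Tx-y^T(Ax-b).
$$

*Outer iteration.* Start from $x^{(0)}=0$, $y^{(0)}=0$. Let $\varepsilon_1=\varepsilon/(12N)$ and $K=\lceil128N^2\rho/\varepsilon_1\rceil$. For $l=0,\dots,K-1$, define

$$
q_l(x)=\mathcal L(x,y^{(l)})+\frac1{2\rho}\|Ax-b\|^2+\frac\rho2\|x-x^{(l)}\|^2 .
$$

Find $x^{(l+1)}\in\mathcal X$ such that

$$
\nabla q_l(x^{(l+1)})^T(x^{(l+1)}-x)\le\varepsilon_1/2\qquad\text{for all }x\in\mathcal X, \tag{20}
$$

and set $y^{(l+1)}=y^{(l)}-(Ax^{(l+1)}-b)/\rho$.

Write $w=[x;y]$. The gradient in (20) equals $c-A^Ty^{(l+1)}+\rho(x^{(l+1)}-x^{(l)})$. So for $x\in\mathcal X$ and all $y$,

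$$
\begin{aligned}
\mathcal L(x^{(l+1)},y)-\mathcal L(x,y^{(l+1)})
&\le\frac{\varepsilon_1}2+\rho\,(w^{(l)}-w^{(l+1)})^T(w^{(l+1)}-w)\\
&\le\frac{\varepsilon_1}2+\frac\rho2\big(\|w^{(l)}-w\|^2-\|w^{(l+1)}-w\|^2\big).
\end{aligned}
$$

Let $(\hat x,\hat y)$ be the average of the iterates $1,\dots,K$. Summing gives

$$
\mathcal L(\hat x,y)-\mathcal L(x,\hat y)\le\varepsilon_1\qquad\text{whenever }x\in\mathcal X,\ \|w\|^2\le128N^2. \tag{21}
$$

Note that $\mathcal L(\hat x,y^*)\ge v^*=\mathcal L(x^*,\hat y)$. We test (21) at three kinds of points.

- The points $(x^*,y^*+v)$ with $\|v\|\le1$ give $\|A\hat x-b\|\le\varepsilon_1$.
- The points $(x^*+v,y^*)$ with $v\succeq0$, $\|v\|\le1$ give $-v^T(c-A^T\hat y)\le\varepsilon_1$. By self-duality, $c-A^T\hat y$ is within $\varepsilon_1$ of its projection $\hat z$ onto the cone.
- The point $(0,0)$ gives $c^T\hat x-b^T\hat y\le\varepsilon_1$.

The first two bounds also imply $c^T\hat x\ge v^*-10N\varepsilon_1$ and $b^T\hat y\le v^*+2N\varepsilon_1$. Hence $(\hat x,\hat y,\hat z)$ is an $\varepsilon$-solution.

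*Inner iteration.* The function

$$
\Psi(x)=-\sum_i\log\gamma(x_i)^2-\sum_i\log\gamma(4Ne_i-x_i)^2
$$

is a self-concordant barrier for $\mathcal X$ with parameter $4N$ and minimizer $2Ne$. The Newton equation for $\psi_t=tq_l+\Psi$ is (18), with $H=\rho I+\nabla^2\Psi/t$ and $g=\nabla\psi_t/t$.

Let $\lambda_t(x)$ be the Newton decrement of $\psi_t$, and let $\|\cdot\|_x$ and $\|\cdot\|_x^*$ be its local norm and dual norm. We use two standard estimates [17, section 4.1]. If $\sigma=\|\Delta x\|_x<1$, then $x+\Delta x$ is interior and

$$
\lambda_t(x+\Delta x)\le\frac1{1-\sigma}\Big(\|\nabla\psi_t+\nabla^2\psi_t\Delta x\|_x^*+\frac{\sigma^2}{1-\sigma}\Big). \tag{22}
$$

If $\lambda_t(x)<1$, then the minimizer of $\psi_t$ is within $\lambda_t(x)/(1-\lambda_t(x))$ of $x$ in the local norm.

Suppose $\lambda_t(x)\le0.1$, and let $t'=(1+a)t$ with $a=1/(20\sqrt N)$. Since $\nabla\psi_{t'}=(1+a)\nabla\psi_t-a\nabla\Psi$, we get $\lambda_{t'}(x)\le0.205$. The step of Lemma 6.1 then has $\sigma\le0.21$, and (22) restores $\lambda_{t'}\le0.1$.

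The quantities $1/\rho$, $\|y^{(l)}\|$ and $\max_{\mathcal X}\|\nabla q_l\|$ are bounded by a polynomial in $N/\varepsilon$. So we can start at $x=2Ne$ with $1/t$ polynomially bounded.

The function $q_l$ is $\rho$-strongly convex, and the minimizer of $\psi_t$ has objective error at most $4N/t$. Hence a point with $\lambda_t\le0.1$ is within $3\sqrt{N/(t\rho)}$ of the minimizer of $q_l$ on $\mathcal X$. That minimizer satisfies (20) with right side $0$, and $\nabla q_l$ is $(2/\rho)$-Lipschitz. Thus (20) holds once $t$ is polynomially large.

Each outer iteration therefore takes $O(\sqrt N\log(N/\varepsilon))$ Newton steps. Since $K=O(N^3\rho/\varepsilon)$, Lemma 6.1 gives both bounds. □

An algorithm can also read $A$ with $m$ products. Together with Theorems 5.1 and 6.1, this determines the complexity on $\mathcal P_m$.

**Corollary 6.1** *Fix $d$, and let $C_d$ be the constant in (16). Up to factors polylogarithmic in $m/(u\varepsilon)$, the least value of $T+1$ for which accuracy $\varepsilon$ can be attained on $\mathcal P_m$ with products and solves is*

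$$
\min\{m,\ 1+\sqrt u/\varepsilon\}\quad\text{if }J\le m/(2C_dL)\text{ is required},
$$

$$
\min\{m,\ 1+u/\varepsilon\}\quad\text{if }J\text{ is unrestricted}.
$$

**Remark 6.1** For $\varepsilon\ge u$, the regularized RAE solves every problem of $\mathcal P_m$ with $T=O(\log^2(1/\varepsilon))$. It uses $O(\log(1/\varepsilon))$ matrices, each of index at most $2m$. So the threshold on $J$ in (16) is also tight up to logarithmic factors. For example, let $\varepsilon=u$ and let $m$ be of order $u^{-1/2}$. Then $O(\log^2m)$ calls suffice with $J=O(m\log m)$, whereas $\Omega(m/\log m)$ calls are necessary if $J=o(m/\log m)$.

## 7 Conclusion

We determined, up to logarithmic factors, how many products and backward stable solves are needed for normalized two-cone SOCP problems in a worst-case oracle model. Formulations with few negative eigenvalues reach accuracy $\sqrt u$ in polylogarithmically many calls. Beyond that accuracy their cost grows like $1/\varepsilon$, until it reaches the cost of reading $A$. A regularized RAE moves this threshold to $u$, and no formulation in the model moves it further. The gain cannot be retained in the worst case with a thin border: the total number of negative eigenvalues must be nearly proportional to the number of equations.
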